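\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}

\title{On compactly supported wavelet reconstructions from Fourier samples: a short proof that the stable sampling rate is linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of wavelet coefficients from equispaced Fourier samples, spaced no further apart than the Nyquist distance. Adcock, Hansen and Poon proved that, for any compactly supported multiresolution wavelet on the line, $\mathcal{O}(N)$ such samples give a stable and quasi-optimal reconstruction in the first $N$ wavelets.

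We give a short proof of this theorem in its full generality. On each dyadic cell, a finite wavelet sum is a rescaled element of one fixed finite-dimensional space. We smooth the elements of that space and integrate by parts once. The argument treats all admissible sampling densities together. It uses no regularity or orthogonality of the wavelets, and no information about their Fourier transforms.
\end{abstract}

\section{Introduction}

Many imaging devices, Magnetic Resonance scanners among them, measure finitely many values of the Fourier transform of a compactly supported function. Such a function is often approximated much better by wavelets than by its Fourier series. One therefore wants to know how many Fourier samples must be taken in order to compute a given number of wavelet coefficients reliably.

\subsection{Generalized sampling}

In generalized sampling, due to Adcock \& Hansen \cite{AH}, one fits $N$ reconstruction vectors to $M$ samples by least squares. The smallest $M$ for which this fit has condition number below a threshold $\theta>1$ is called the \textit{stable sampling rate} $\Theta(N;\theta)$ \cite{AHPbeyond}. The main theorem of Adcock, Hansen \& Poon \cite[Theorem 4.1]{AHP} asserts that $\Theta(N;\theta)=\mathcal{O}(N)$ for Fourier samples and wavelets. It holds for every $\theta>1$, every compactly supported Multiresolution Analysis (MRA) wavelet, and every uniform sampling density $\epsilon$ that meets the Nyquist criterion.

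\subsection{Main result}

Our contribution is a simpler proof of that theorem, with no added hypothesis. The task is to show that a sum $f$ of wavelets of scale less than $R$ has little energy at frequencies much larger than $2^R$. If $f$ satisfied $\norm{f'}\leq K2^R\norm{f}$, an integration by parts would do this. In general $f$ has no derivative in $L^2$. However, its restrictions to the cells of length $2^{-R}$ all lie, after rescaling, in a single finite-dimensional space. Smoothing the elements of this space gives a function $g$ close to $f$ with $\norm{g'}\leq K2^R\norm{f}$, where $K$ does not depend on $R$, and that is enough.

The only facts we take from analysis, beyond elementary Hilbert space geometry, are Parseval's identity for Fourier series and the density of $C_c^\infty(0,1)$ in $L^2(0,1)$.

\subsection{Related works}

The proof in \cite[Section 5]{AHP} takes place in the frequency domain. It locates the scaling coefficients of $f$, and factors $\hat f$ into a trigonometric polynomial and a dilate of $\hat\phi$, where $\phi$ is the scaling function. The first factor is handled by the discrete Fourier transform, and the second by the locally uniform convergence of $\sum_l|\hat\phi(\xi+2\pi l)|^2$ to $1$. This requires $2^R/\epsilon$ to be an integer. The theorem is therefore proved for one special density, and a separate comparison of two Fourier bases \cite[Proposition 5.6]{AHP} transfers it to the others. None of these steps is needed here. Later papers extended the theorem to two dimensions \cite{AHKM} and to nonuniform samples \cite{AGH,AGR}.

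The closest earlier argument that we know of is that of Adcock, Gataric \& Hansen \cite{AGHpw}. Their Lemma 1 bounds the Fourier tail of a reconstruction space by that of an auxiliary space plus the gap between the two, and we use the same triangle inequality. Their auxiliary space consists of step functions, whose tails are estimated by appeal to \cite{AGH}, and their gap estimate assumes piecewise $H^1$ regularity. Our auxiliary functions are smooth, so their tails can be bounded directly, and we assume no regularity of $f$.

The other ingredients are also classical. Splitting a function into a small part and a smooth part is the $K$-functional method of approximation theory \cite{DL}. Rescaling to a finite-dimensional space on a reference cell is the usual way to prove inverse estimates for finite elements \cite{BS}. The local finite dimensionality of spaces with compactly supported generators is well known in the theory of shift-invariant spaces \cite{AS,Zhao}. What we add is the observation that these devices together give the whole theorem.

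\subsection{Outline}

Section \ref{s:GS} sets up the problem. The theorem is stated in Section \ref{s:main} and proved in Section \ref{s:proof}. Section \ref{s:concl} discusses the scope of the argument.

\section{Generalized sampling}\label{s:GS}

The setting is that of \cite{AHP}. We write $\bbN=\{1,2,\ldots\}$, and $\norm{\cdot}$ denotes the $L^2$ norm of a function over its domain. For an interval $I$, we regard $L^2(I)$ as a subspace of $L^2(\bbR)$.

\subsection{The wavelet reconstruction space}\label{ss:wavelets}

Let $\phi,\psi\in L^2(\bbR)$ be the scaling function and wavelet of an MRA, both supported in $[0,a]$, where $a\geq1$. Put $A=\lceil a\rceil$ and
\[
\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k),\qquad \psi_{j,k}=2^{j/2}\psi(2^j\cdot-k),\qquad V_j=\overline{\mathrm{span}}\{\phi_{j,k}:k\in\bbZ\}.
\]
Of the MRA properties we need only $V_j\subset V_{j+1}$ and $\psi_{j,k}\in V_{j+1}$. The reconstruction vectors $\varphi_1,\varphi_2,\ldots$ are the functions
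\[
\phi_{0,k}\quad(|k|\leq A-1),\qquad\text{followed by}\qquad \psi_{j,k}\quad(j\geq0,\ 1-A\leq k\leq 2^jA-1),
\]
listed by increasing $j$ and then by increasing $k$. Let $\cT_N=\mathrm{span}\{\varphi_1,\ldots,\varphi_N\}$.

Each of these vectors is supported in $I=[1-A,2A-1]$. Those that precede the wavelets of scale $R\in\bbN$ belong to $V_R$, and their number is
\[
N_R=(2A-1)+\sum_{j=0}^{R-1}(2^jA+A-1)=2^RA+(R+1)(A-1).
\]
Hence
\begin{equation}\label{eq:inclusion}
\cT_N\subset V_R\cap L^2(I),\qquad N\leq N_R.
\end{equation}

\subsection{The Fourier sampling space}\label{ss:fourier}

Let $T_1\geq A-1$ and $T_2\geq 2A-1$, and let the sampling density $\epsilon$ satisfy the Nyquist criterion $0<\epsilon\leq1/(T_1+T_2)$. The interval
\[
J=\left[-\frac{T_1}{\epsilon(T_1+T_2)},\frac{T_2}{\epsilon(T_1+T_2)}\right]
\]
contains $I$ and has length $1/\epsilon$. The sampling vectors
\[
s_l(x)=\sqrt{\epsilon}\,e^{2\pi il\epsilon x}\chi_J(x),\qquad l\in\bbZ,
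\]
thus form an orthonormal basis of $L^2(J)$. For $M\in\bbN$, let $P_M$ be the orthogonal projection onto
\[
\mathrm{span}\{s_l:-\lfloor M/2\rfloor\leq l\leq\lceil M/2\rceil-1\}.
\]
Every index $l$ outside this range has $|l|\geq M/2$.

\subsection{The stable sampling rate}

For $N,M\in\bbN$ and $\theta\in(1,\infty)$, define
\[
C_{N,M}=\inf_{f\in\cT_N,\ \norm{f}=1}\norm{P_Mf},\qquad
\Theta(N;\theta)=\min\{M\in\bbN:C_{N,M}>1/\theta\}.
\]
The generalized sampling reconstruction of a function $h$ is the $f\in\cT_N$ that minimizes $\norm{P_M(f-h)}$. If $C_{N,M}>0$, it is unique, and its condition number and quasi-optimality constant both equal $1/C_{N,M}$ \cite{AHPbeyond}. This explains the definition of $\Theta$, but is not used in the proof.

\section{Main result: linearity of the stable sampling rate}\label{s:main}

\begin{theorem}[{Adcock, Hansen \& Poon \cite[Theorem 4.1]{AHP}}]\label{t:main}
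Let the wavelets and the Fourier samples be as in Sections \ref{ss:wavelets} and \ref{ss:fourier}. For each $\theta\in(1,\infty)$ there is an $S_\theta\in\bbN$, depending only on $\theta$, $\phi$ and $a$, with the following properties.
\begin{itemize}
\item[(i)] If $R\in\bbN$, $N\leq N_R$ and $M\geq S_\theta2^{R+1}/\epsilon$, then $C_{N,M}>1/\theta$.
\item[(ii)] For every $N\in\bbN$,
\[
\Theta(N;\theta)\leq\left\lceil\frac{2S_\theta N}{\epsilon\lceil a\rceil}\right\rceil.
\]
\end{itemize}
In particular, $\Theta(N;\theta)=\mathcal{O}(N)$.
\end{theorem}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

\subsection{Restricting wavelets to a cell}

Fix $R\in\bbN$. The \textit{pieces} of a function $f\in L^2(\bbR)$ are its rescaled restrictions to the cells $2^{-R}(k,k+1)$:
\[
f_k(x)=2^{-R/2}f\big(2^{-R}(x+k)\big),\qquad x\in(0,1),\ k\in\bbZ.
\]
They satisfy $\norm{f}^2=\sum_k\norm{f_k}^2$. The $k$th piece of $\phi_{R,l}$ is $\phi(\cdot+k-l)|_{(0,1)}$, which vanishes unless $0\leq k-l\leq A-1$. So it lies in the finite-dimensional space
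\[
E=\mathrm{span}\{\phi(\cdot+j)|_{(0,1)}:0\leq j\leq A-1\}\subset L^2(0,1),
\]
which does not depend on $R$. Since $f\mapsto f_k$ is linear and continuous, and $E$ is closed,
\begin{equation}\label{eq:pieces}
f_k\in E\qquad\text{for all }f\in V_R\text{ and }k\in\bbZ.
\end{equation}

\begin{lemma}\label{l:smooth}
For each $\delta>0$ there is a constant $K=K(E,\delta)$ such that every $u\in E$ has an approximation $v\in C_c^\infty(0,1)$ with
\[
\norm{u-v}\leq\delta\norm{u},\qquad\norm{v'}\leq K\norm{u}.
\]
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_n$ be an orthonormal basis of $E$. By density, choose $w_i\in C_c^\infty(0,1)$ with $\sum_i\norm{e_i-w_i}^2\leq\delta^2$, and put $K=(\sum_i\norm{w_i'}^2)^{1/2}$. For $u=\sum_ic_ie_i$ take $v=\sum_ic_iw_i$. Both bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Bounding the Fourier tail}

\begin{proposition}\label{p:tail}
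Let $\delta$ and $K$ be as in Lemma \ref{l:smooth}. For all $R,M\in\bbN$ and $f\in V_R\cap L^2(I)$,
\begin{equation}\label{eq:tail}
\norm{f-P_Mf}\leq\left(\delta+\frac{2^RK}{\pi\epsilon M}\right)\norm{f}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:pieces}, Lemma \ref{l:smooth} gives an approximation $v_k$ to each piece $f_k$, and $v_k=0$ when $f_k=0$. Let
\[
g=\sum_k2^{R/2}v_k(2^R\cdot-k)
\]
be the function whose pieces are the $v_k$. As $I$ has integer endpoints, $f_k$ can be nonzero only for the finitely many cells inside $I$. Thus $g$ is smooth and supported in the interior of $I\subset J$. Summing over the cells,
\[
\norm{f-g}^2=\sum_k\norm{f_k-v_k}^2\leq\delta^2\norm{f}^2,\qquad
\norm{g'}^2=4^R\sum_k\norm{v_k'}^2\leq4^RK^2\norm{f}^2.
\]
Integration by parts gives $\ip{g'}{s_l}=2\pi il\epsilon\ip{g}{s_l}$. Hence, by Parseval's identity on $J$,
\[
\norm{g-P_Mg}^2\leq\sum_{|l|\geq M/2}\frac{|\ip{g'}{s_l}|^2}{(2\pi l\epsilon)^2}\leq\frac{\norm{g'}^2}{(\pi\epsilon M)^2}.
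\]
Finally, $P_Mf$ is the point nearest to $f$ in the range of $P_M$, so
\[
\norm{f-P_Mf}\leq\norm{f-P_Mg}\leq\norm{f-g}+\norm{g-P_Mg},
\]
and \eqref{eq:tail} follows.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Choose $\delta>0$ with $1-4\delta^2>\theta^{-2}$, take $K$ from Lemma \ref{l:smooth}, and let $S_\theta$ be a positive integer with $S_\theta\geq AK/(\pi\delta)$. Suppose that
\begin{equation}\label{eq:enough}
N\leq N_R\qquad\text{and}\qquad\epsilon M\geq2^RS_\theta/A.
\end{equation}
By \eqref{eq:inclusion} and \eqref{eq:tail}, every $f\in\cT_N$ of norm one has $\norm{f-P_Mf}\leq2\delta$, and so $\norm{P_Mf}^2\geq1-4\delta^2$. Therefore $C_{N,M}>1/\theta$.

The hypotheses of (i) imply \eqref{eq:enough}, which proves (i). For (ii), choose $R\in\bbN$ with $N\leq2^R\leq2N$. Then $N\leq N_R$, and $M=\lceil2S_\theta N/(\epsilon A)\rceil$ satisfies \eqref{eq:enough}. Hence $\Theta(N;\theta)\leq M$.
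\end{proof}

\section{Conclusions}\label{s:concl}

For compactly supported wavelets, linearity of the stable sampling rate follows from one structural fact: the space $E$ of local pieces is finite-dimensional and is the same at every scale. Since we compared $f$ with its pieces and never with its wavelet coefficients, orthogonality of the wavelets played no part. The proof therefore applies unchanged to semi-orthogonal and biorthogonal systems whose generators $\phi$ and $\psi$ are supported in $[0,a]$, an extension pointed out in \cite{AHP}. Proposition \ref{p:tail} also holds when $V_R$ has finitely many compactly supported generators: one lets $E$ be spanned by the restrictions to $(0,1)$ of the integer translates of all of them.

Theorem \ref{t:main} does not identify the best constant $S_\theta$, and we have not tried to optimize it. The sharper estimates for Daubechies wavelets and the exponential instability below the critical sampling ratio are separate results of \cite{AHP}, which we have not treated.

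\end{document}
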